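# A Short Convergence Proof for a Symmetric Interior Penalty Method for an Elliptic Optimal Control Problem with Pointwise State Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the error estimate of Brenner, Gedicke and Sung for the symmetric interior penalty discretization of a state-constrained distributed optimal control problem for the Poisson equation on a polygon. Under their assumptions on the data, and for every polynomial degree, the $L_2$ error of the control and the $L_2$, energy and $L_\infty$ errors of the state are $O((1+|\ln h|)^{1/2}h+h^\tau)$. Here $\tau$ is the index of elliptic regularity for quasi-uniform meshes, and $\tau=1$ for graded meshes. No interior finite element estimate is quoted. The pointwise bounds that we need are derived directly by means of a piecewise constant weight.

**Keywords:** Optimal Control, Pointwise State Constraints, Interior Penalty Methods, Weighted Norms

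**MSC 2010:** 49M41, 65K15, 65N15, 65N30

## 1 Introduction

Consider a bounded polygon $\Omega\subset\mathbb R^2$, a number $\beta>0$ and data that satisfy

$$y_d\in L_2(\Omega),\qquad g\in H^4(\Omega),\qquad \psi\in W^{3,p}(\Omega)\ \text{ with } p>2,\qquad \psi>g\ \text{ on }\partial\Omega. \tag{1.1}$$

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and the norm of $L_2(\Omega)$. The control problem (cf. [11]) asks for the minimizer $(\bar y,\bar u)$ of $\frac12[\|y-y_d\|^2+\beta\|u\|^2]$ subject to $-\Delta y=u$ in $\Omega$, $y=g$ on $\partial\Omega$ and $y\le\psi$ in $\Omega$.

Let $\mathring E=\{z\in H^1_0(\Omega):\Delta z\in L_2(\Omega)\}$, and let $\omega<2\pi$ be the largest interior angle of $\Omega$. For $\alpha\in(1/2,1]$, the inclusion $\mathring E\subset H^{1+\alpha}(\Omega)$ holds exactly when $\alpha<\pi/\omega$ (cf. [18]). We fix such an $\alpha$. Then, for every open set $D\Subset\Omega$,

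$$\|z\|_{H^{1+\alpha}(\Omega)}+\|z\|_{L_\infty(\Omega)}+\|z\|_{H^2(D)}\le C_D\|\Delta z\|\quad\text{for all } z\in\mathring E. \tag{1.2}$$

Eliminating the control, we have $\bar u=-\Delta\bar y$ and

$$\bar y=\operatorname*{argmin}_{y\in K}\frac12\big[\|y-y_d\|^2+\beta\|\Delta y\|^2\big],\qquad K=\{y\in g+\mathring E: y\le\psi\}. \tag{1.3}$$

Brenner, Gedicke and Sung [5] discretized (1.3) by the symmetric interior penalty (SIP) method. Their main result [5, Theorems 5.2 and 5.5] bounds the errors of the control and the state by a multiple of

$$\eta_h=\ell_h h+h^\tau,\qquad \ell_h=(1+|\ln h|)^{\frac12}, \tag{1.4}$$

where $\tau=\alpha$ for quasi-uniform meshes and $\tau=1$ for meshes graded at the reentrant corners. Our aim is a simpler proof of this result (Theorem 5.2) and of the abstract estimate [5, Theorem 4.2] behind it (Theorem 4.1). The analysis in [5] is written out for $g=0$. We allow general $g$.

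The proof in [5] builds on [7, 9], and the same route is followed in [20] for a more general state equation. It relies on an interior energy estimate and an interior maximum norm estimate for the SIP method (cf. [8, 13]), the second of which is the subject of the separate paper [8]. It also combines the $H^{-1}$ regularity of the Lagrange multiplier with local $H^1$ estimates for an averaging operator. We replace these ingredients by two observations.

1. A discontinuous finite element space is invariant under multiplication by piecewise constants. With a piecewise constant weight, the weighted energy estimate for the Ritz projection follows from an algebraic identity, and no superapproximation is required (Lemma 3.3). One application of it gives both pointwise bounds that we need, including the pollution from the corners (Lemma 3.4).
2. With these two bounds, the multiplier enters the abstract estimate only through its sign, its support and its total mass.

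Several of the underlying ideas are classical. Weighted estimates for a regularized Green's function go back to Frehse and Rannacher [17] and were carried over to the SIP method by Kanschat and Rannacher [19]. For interior maximum norm estimates see [23]. The algebraic identity is a matrix form of the IMS localization formula [14]. Pairing a multiplier with maximum norm errors is the traditional approach to state constraints [12, 15, 21]. From [5] we keep the lifting of discrete functions to $\mathring E$ and the idea of lowering the Ritz projection of $\bar y$ until it is feasible. What we contribute is the shorter argument obtained by combining these ideas with a piecewise constant weight.

Section 2 describes the two problems, and Section 3 contains the estimates for the Ritz projection. The abstract and concrete error estimates are proved in Sections 4 and 5, and Section 6 comments on their scope. Appendix A proves the known regularity properties of $\bar y$, so that only standard linear theory is taken from the literature.

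The notation $A\lesssim B$ means $A\le CB$, and $A\approx B$ means $A\lesssim B\lesssim A$. The constant $C$ may depend on the data, the polynomial degree, the penalty parameter, the mesh constants and fixed subdomains, but not on $h$.

## 2 Continuous and Discrete Problems

### 2.1 The Continuous Problem

Problem (1.3) has a unique solution. Since $\psi>g$ on $\partial\Omega$, the active set $\mathscr A=\{x\in\bar\Omega:\bar y(x)=\psi(x)\}$ is a compact subset of $\Omega$. The following facts are known (cf. [9, 10, 12, 16]), and a proof is included in Appendix A.

**Proposition 2.1.** *Under (1.1), there is a finite nonnegative Borel measure $\lambda$ supported in $\mathscr A$ such that*

$$(\bar y-y_d,z)+\beta(\Delta\bar y,\Delta z)=-\int_{\mathscr A}z\,d\lambda\quad\text{for all } z\in\mathring E. \tag{2.1}$$

*Moreover, $\bar y\in W^{2,\infty}_{\rm loc}(\Omega)$ and $\bar u\in H^1_0(\Omega)$.*

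It is convenient to work in the space $X=H^2(\Omega)+\mathring E$, which contains $\bar y$, with the norm

$$\|\zeta\|_X=\inf\{\|\zeta_1\|_{H^2(\Omega)}+\|\Delta\zeta_2\|:\ \zeta=\zeta_1+\zeta_2,\ \zeta_1\in H^2(\Omega),\ \zeta_2\in\mathring E\}.$$

By (1.2), we have $\|\zeta\|_{H^2(D)}\lesssim\|\zeta\|_X$ for $D\Subset\Omega$.

### 2.2 The Discrete Problem

Let $\mathcal T_h$ be a shape regular triangulation with element diameters $h_T$, maximal diameter $h$ and edge set $\mathcal E_h$. As in [5], it is either quasi-uniform or graded. The latter means that $h_T\approx h\prod_l|c_T-c_l|^{1-\mu_l}$, where $c_T$ is the center of $T$, the $c_l$ are the reentrant corners, with angles $\omega_l$, and $0<\mu_l<\pi/\omega_l$. In both cases

$$h_T\approx h\ \text{ if } T \text{ meets a fixed } D\Subset\Omega,\qquad \min_T h_T\gtrsim h^\gamma\ \text{ for a fixed }\gamma\ge1. \tag{2.2}$$

Let $Y_h$ be the space of discontinuous piecewise polynomials of degree at most $k$, where $k\ge1$, and let $Q_h$ be the $L_2$ projection onto $Y_h$. With jumps and averages as in [2], the SIP form is

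$$a_h(v,w)=\sum_{T\in\mathcal T_h}\int_T\nabla v\cdot\nabla w\,dx-\sum_{e\in\mathcal E_h}\int_e\Big(\{\!\{\nabla v\}\!\}\cdot[\![w]\!]+\{\!\{\nabla w\}\!\}\cdot[\![v]\!]-\frac{\sigma}{|e|}[\![v]\!]\cdot[\![w]\!]\Big)ds.$$

The energy norm is given by $|\!|\!|v|\!|\!|_h^2=\sum_T|\!|\!|v|\!|\!|_T^2$, where

$$|\!|\!|v|\!|\!|_T^2=|v|_{H^1(T)}^2+\sum_{e\subset\partial T}\Big(\frac{|e|}{\sigma}\|\{\!\{\nabla v\}\!\}\cdot n_e\|_{L_2(e)}^2+\frac{\sigma}{|e|}\|[\![v]\!]\|_{L_2(e)}^2\Big).$$

The penalty parameter $\sigma$ is fixed and so large that

$$|\!|\!|w|\!|\!|_h^2\lesssim a_h(w,w)\quad\text{for all } w\in Y_h. \tag{2.3}$$

Elementwise integration by parts gives

$$a_h(v,z)=-(v,\Delta z)\quad\text{for all } v\in X+Y_h,\ z\in\mathring E. \tag{2.4}$$

Define $\Delta_h:X+Y_h\to Y_h$ by $(\Delta_hv,w)=-a_h(v,w)$ for all $w\in Y_h$, and put $g_h=Q_h\Delta g-\Delta_hg$. By (2.4),

$$\Delta_hz=Q_h\Delta z\ \text{ for } z\in\mathring E,\qquad g_h+\Delta_hy=Q_h\Delta y\ \text{ for } y\in g+\mathring E. \tag{2.5}$$

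**Remark 2.2.** Explicitly, $(g_h,w)=\sum_{e\subset\partial\Omega}\int_e g\,(\sigma|e|^{-1}w-\partial_nw)\,ds$. Formula (2.10) of [5] is printed with the opposite sign. The sign used here is the one for which the consistency relation [5, (2.11)] holds.

Let $K_h$ consist of those $y_h\in Y_h$ for which $y_h|_T\le\psi$ at the three vertices of every $T\in\mathcal T_h$. The discrete state and control are

$$\bar y_h=\operatorname*{argmin}_{y_h\in K_h}\frac12\big[\|y_h-y_d\|^2+\beta\|g_h+\Delta_hy_h\|^2\big],\qquad \bar u_h=-(g_h+\Delta_h\bar y_h). \tag{2.6}$$

Optimality means that

$$(\bar y_h-y_d,\bar y_h-y_h)+\beta\big(g_h+\Delta_h\bar y_h,\Delta_h(\bar y_h-y_h)\big)\le0\quad\text{for all } y_h\in K_h. \tag{2.7}$$

From now on we assume that $h$ is sufficiently small. This is no restriction for Theorems 4.1 and 5.2. Indeed, if $h\ge h_0>0$, then all $h_T$ are bounded below by (2.2), and comparison with the constant $\min\psi\in K_h$ in (2.6) shows that all the errors are bounded.

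## 3 Some Technical Tools

### 3.1 Standard Estimates

Let $S_T$ be the union of $T$ and the triangles that share an edge with it, and let $\Pi_h$ be the Lagrange interpolation operator of degree $k$. We use the following standard bounds (cf. [1, 6, 22], [4] for graded meshes, and [3] for the last one). For $v,v'\in X+Y_h$, $w\in Y_h$ and $\zeta\in X$,

$$|a_h(v,v')|\lesssim\sum_T|\!|\!|v|\!|\!|_T\,|\!|\!|v'|\!|\!|_T, \tag{3.1}$$

$$|\!|\!|w|\!|\!|_T\lesssim h_T^{-1}\|w\|_{L_2(S_T)}, \tag{3.2}$$

$$h^{-1}\|\zeta-\Pi_h\zeta\|_{L_2(T)}+\|\zeta-\Pi_h\zeta\|_{L_\infty(T)}+|\!|\!|\zeta-\Pi_h\zeta|\!|\!|_T\lesssim h|\zeta|_{H^2(S_T)}\quad\text{if }\zeta\in H^2(S_T), \tag{3.3}$$

$$\|\zeta-\Pi_h\zeta\|_{L_\infty(\Omega)}+|\!|\!|\zeta-\Pi_h\zeta|\!|\!|_h\lesssim h^\tau\|\zeta\|_X, \tag{3.4}$$

$$\|w\|_{L_\infty(\Omega)}\lesssim\ell_h|\!|\!|w|\!|\!|_h. \tag{3.5}$$

**Remark 3.1.** The usual proof of the discrete Sobolev inequality (3.5) covers graded meshes. Nodal averaging of $w$ gives $v\in Y_h\cap H^1_0(\Omega)$ with $|v|_{H^1(\Omega)}+\|w-v\|_{L_\infty(\Omega)}\lesssim|\!|\!|w|\!|\!|_h$. By (2.2), $\|v\|_{L_\infty(\Omega)}\lesssim h^{-2\gamma/q}\|v\|_{L_q(\Omega)}\lesssim h^{-2\gamma/q}q^{1/2}|v|_{H^1(\Omega)}$, and one takes $q=2+|\ln h|$.

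### 3.2 The Ritz Operator

The projection $R_h:X+Y_h\to Y_h$ is defined by $a_h(v-R_hv,w)=0$ for all $w\in Y_h$, that is, by $\Delta_hR_hv=\Delta_hv$. In view of (2.5), for $v\in X+Y_h$,

$$z\in\mathring E\ \text{ and }\ \Delta z=\Delta_hv\quad\Longrightarrow\quad R_hz=R_hv. \tag{3.6}$$

Céa's lemma and the Aubin–Nitsche argument, based on (2.3), (2.4), (3.1) and (3.4), give

$$h^{-\tau}\|\zeta-R_h\zeta\|+|\!|\!|\zeta-R_h\zeta|\!|\!|_h\lesssim|\!|\!|\zeta-\Pi_h\zeta|\!|\!|_h\lesssim h^\tau\|\zeta\|_X\quad\text{for all }\zeta\in X. \tag{3.7}$$

**Lemma 3.2.** *We have $\|\zeta-R_h\zeta\|_{L_\infty(\Omega)}\lesssim\eta_h\|\zeta\|_X$ for all $\zeta\in X$.*

*Proof.* Apply (3.5) to $\Pi_h\zeta-R_h\zeta$. With (3.4) and (3.7), this yields the bound $\ell_hh^\tau\|\zeta\|_X$, which suffices if $\tau=1$. If $\tau=\alpha<1$, the same bound holds with a slightly larger $\alpha$, and this absorbs $\ell_h$. □

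### 3.3 A Weighted Estimate

Given $x_0\in\Omega$, let $\rho$ be the piecewise constant function with the values $\rho_T=h+\operatorname{dist}(x_0,T)$. Shape regularity implies

$$|\rho_T-\rho_{T'}|\lesssim h_T\le\rho_T\quad\text{for } T'\subset S_T. \tag{3.8}$$

Since $\rho(x)\approx h+|x-x_0|$, integration in polar coordinates gives

$$\|\rho^{-1}\|\lesssim\ell_h,\qquad\|\rho^{-2}\|\lesssim h^{-1}. \tag{3.9}$$

We set $|\!|\!|v|\!|\!|_\rho^2=\sum_T\rho_T^2|\!|\!|v|\!|\!|_T^2$ and define $|\!|\!|v|\!|\!|_{1/\rho}$ in the same way. No constant below depends on $x_0$.

**Lemma 3.3.** *For all $\zeta\in X$,*

$$|\!|\!|\zeta-R_h\zeta|\!|\!|_\rho\lesssim|\!|\!|\zeta-\Pi_h\zeta|\!|\!|_\rho+\|R_h\zeta-\Pi_h\zeta\|.$$

*Proof.* Let $w=R_h\zeta-\Pi_h\zeta$, and note that $\rho w$ and $\rho^2w$ belong to $Y_h$. For $j=1,2$, (3.2) and (3.8) give $|\!|\!|(\rho^j-\rho_T^j)w|\!|\!|_T\lesssim\rho_T^{j-1}\|w\|_{L_2(S_T)}$. Hence

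$$|\!|\!|w|\!|\!|_\rho\lesssim|\!|\!|\rho w|\!|\!|_h+\|w\|,\qquad|\!|\!|\rho^2w|\!|\!|_{1/\rho}\lesssim|\!|\!|w|\!|\!|_\rho+\|w\|. \tag{3.10}$$

Let $w_T$ equal $w$ on $T$ and zero elsewhere. Expanding $w=\sum_Tw_T$ and using the symmetry of $a_h$, we obtain

$$a_h(w,\rho^2w)-a_h(\rho w,\rho w)=\frac12\sum_{T,T'}(\rho_T-\rho_{T'})^2a_h(w_T,w_{T'}). \tag{3.11}$$

Only triangles with a common edge contribute, and for these $|a_h(w_T,w_{T'})|\lesssim h_T^{-2}\|w\|_{L_2(S_T)}^2$ by (3.1) and (3.2). So (3.8) shows that the right-hand side of (3.11) is $O(\|w\|^2)$.

Galerkin orthogonality gives $a_h(w,\rho^2w)=a_h(\zeta-\Pi_h\zeta,\rho^2w)$. Therefore, by (2.3), (3.1) and (3.10),

$$\begin{aligned}|\!|\!|w|\!|\!|_\rho^2&\lesssim a_h(\rho w,\rho w)+\|w\|^2\lesssim|a_h(\zeta-\Pi_h\zeta,\rho^2w)|+\|w\|^2\\&\lesssim|\!|\!|\zeta-\Pi_h\zeta|\!|\!|_\rho\big(|\!|\!|w|\!|\!|_\rho+\|w\|\big)+\|w\|^2.\end{aligned}$$

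Young's inequality and the triangle inequality complete the proof. □

### 3.4 Pointwise Estimates

**Lemma 3.4.** *Let $D\Subset D'\Subset\Omega$ be open sets and $\zeta\in X$. Then*

$$\|\zeta-R_h\zeta\|_{L_\infty(D)}\lesssim h\|\zeta\|_X. \tag{3.12}$$

*If in addition $\zeta\in W^{2,\infty}(D')$, then*

$$\|\zeta-R_h\zeta\|_{L_\infty(D)}\lesssim\eta_h^2\big(\|\zeta\|_X+|\zeta|_{W^{2,\infty}(D')}\big). \tag{3.13}$$

*Proof.* Let $x_0\in D$ lie in the interior of a triangle $T_0$. Then $h_{T_0}\approx h$ by (2.2). Choose $\delta\in C_c^\infty(T_0)$ with

$$(q,\delta)=q(x_0)\ \text{ for all } q\in\mathbb P_k,\qquad|\nabla^j\delta|\lesssim h^{-2-j}\ \text{ for } j=0,1,2.$$

(On the reference triangle, take a fixed nonnegative bump function times a suitable polynomial, and then scale.)

Fix $\chi\in C_c^\infty(\Omega)$ with $\chi=1$ on $D'$, and define

$$\Gamma=-\frac1{2\pi}\ln|\cdot|*\delta,\qquad G=\chi\Gamma\in C_c^\infty(\Omega).$$

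For $j=2,3$ we have $|\nabla^j\Gamma(x)|\lesssim(h+|x-x_0|)^{-j}$. To see this, put all derivatives on the kernel if $|x-x_0|\ge2h$. Otherwise put one derivative on the kernel and the rest on $\delta$. Since $\Gamma$ and its derivatives are uniformly bounded in $\Omega\setminus D'$, it follows that

$$-\Delta G=\delta+f\ \text{ with }\ \|f\|\lesssim1,\qquad|\nabla^jG|\lesssim\rho^{-j}\ \text{ for } j=2,3. \tag{3.14}$$

From (3.3), (3.9) and (3.14) we read off

$$\|G-\Pi_hG\|\lesssim h,\qquad|\!|\!|G-\Pi_hG|\!|\!|_h\lesssim1,\qquad|\!|\!|G-\Pi_hG|\!|\!|_\rho\lesssim h\|\rho^{-1}\|\lesssim\ell_hh.$$

Put $\theta=G-R_hG$. The first inequality in (3.7) gives $|\!|\!|\theta|\!|\!|_h\lesssim1$ and $\|\theta\|\lesssim h^\tau$, so that $\|R_hG-\Pi_hG\|\lesssim h^\tau$. By Lemma 3.3, we thus have

$$|\!|\!|\theta|\!|\!|_h\lesssim1,\qquad|\!|\!|\theta|\!|\!|_\rho\lesssim\eta_h. \tag{3.15}$$

Now let $\xi=\zeta-R_h\zeta$ and $\pi=\zeta-\Pi_h\zeta$, so that $\xi-\pi\in Y_h$. By (2.4), (3.14) and two applications of Galerkin orthogonality,

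$$(\xi,\delta+f)=a_h(\xi,G)=a_h(\xi,\theta)=a_h(\pi,\theta).$$

Since $(\xi-\pi)(x_0)=(\xi-\pi,\delta)$, we arrive at

$$\xi(x_0)=\pi(x_0)-(\pi,\delta)-(\xi,f)+a_h(\pi,\theta).$$

We bound the last term by (3.1) and split the sum. The triangles with $S_T\not\subset D'$ satisfy $\rho_T\gtrsim1$. They contribute at most $C|\!|\!|\pi|\!|\!|_h|\!|\!|\theta|\!|\!|_\rho\lesssim h^\tau\eta_h\|\zeta\|_X$. The same bound holds for $|(\xi,f)|$ by (3.7). Hence

$$|\xi(x_0)|\lesssim h^\tau\eta_h\|\zeta\|_X+\|\pi\|_{L_\infty(T_0)}+\sum_{S_T\subset D'}|\!|\!|\pi|\!|\!|_T\,|\!|\!|\theta|\!|\!|_T. \tag{3.16}$$

By (3.3) and the first bound in (3.15), the last two terms are $\lesssim h|\zeta|_{H^2(D')}\lesssim h\|\zeta\|_X$. Also $h^\tau\eta_h\lesssim h$ because $\tau>1/2$. This proves (3.12).

If $\zeta\in W^{2,\infty}(D')$, then $|\zeta|_{H^2(S_T)}\lesssim|T|^{1/2}|\zeta|_{W^{2,\infty}(D')}$ for $S_T\subset D'$. By (3.3), (3.9) and the second bound in (3.15), the last two terms in (3.16) are then

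$$\lesssim\big(h^2+h\|\rho^{-1}\|\,|\!|\!|\theta|\!|\!|_\rho\big)|\zeta|_{W^{2,\infty}(D')}\lesssim\eta_h^2|\zeta|_{W^{2,\infty}(D')}.$$

Since $h^\tau\le\eta_h$, this proves (3.13). □

## 4 An Abstract Error Estimate

On $X+Y_h$ we use the inner product $(v,w)_h=(v,w)+\beta(\Delta_hv,\Delta_hw)$ and its norm $\|\cdot\|_h$.

For an elementwise continuous $v$, let $J_hv$ be the continuous piecewise linear function whose value at a vertex is the mean of the values that $v$ takes there in the adjacent triangles. For continuous $v$, this is the linear interpolant.

Fix an open set $D$ with $\mathscr A\subset D\Subset\Omega$. Every value of $J_hv$ is a convex combination of nearby values of $v$, so

$$\max_{\mathscr A}|J_hv|\le\|v\|_{L_\infty(D)}. \tag{4.1}$$

Maxima over $\mathscr A$ are understood to be zero if $\mathscr A$ is empty.

**Theorem 4.1.** *Under (1.1) and the assumptions of Section 2.2,*

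$$\|\bar y-\bar y_h\|_h\lesssim h+\inf_{y_h\in K_h}\Big[\|\bar y-y_h\|_h+\max_{\mathscr A}|J_h(\bar y-y_h)|^{\frac12}\Big].$$

*Proof.* Take $y_h\in K_h$, put $z_h=\bar y_h-y_h$, and let $z\in\mathring E$ solve $\Delta z=\Delta_hz_h$. Then $\|z\|_X\lesssim\|z_h\|_h$, and $z_h=R_hz$ by (3.6). Moreover, $(\Delta\bar y,\Delta z)=(g_h+\Delta_h\bar y,\Delta_hz_h)$ by (2.5). Subtracting (2.1) from (2.7), we find

$$(\bar y_h-\bar y,z_h)_h\le(\bar y-y_d,z-z_h)+\int_{\mathscr A}z\,d\lambda. \tag{4.2}$$

The first term on the right is $\lesssim h^{2\tau}\|z_h\|_h\le h\|z_h\|_h$ by (3.7). For the second, we write

$$z=(z-J_hz)+J_h(z-R_hz)+J_h(\bar y_h-\psi)+J_h(\psi-\bar y)+J_h(\bar y-y_h)$$

and estimate the terms on $\mathscr A$.

- The first two are $O(h\|z\|_X)$, by (3.3) for linear interpolation, (4.1) and (3.12).
- The third is nonpositive, because $\bar y_h\in K_h$.
- The fourth is $O(h^2)$. Indeed, $\psi-\bar y$ belongs to $W^{2,\infty}(D)$ and vanishes on $\mathscr A$, where this term is therefore an interpolation error.

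Since $\lambda$ is nonnegative and finite, (4.2) yields

$$\begin{aligned}\|z_h\|_h^2&=(\bar y-y_h,z_h)_h+(\bar y_h-\bar y,z_h)_h\\&\lesssim\big(\|\bar y-y_h\|_h+h\big)\|z_h\|_h+h^2+\max_{\mathscr A}|J_h(\bar y-y_h)|.\end{aligned}$$

We conclude with Young's inequality and the triangle inequality. □

**Remark 4.2.** On every triangle without boundary vertices, $J_h(\bar y-y_h)$ is the function denoted by $I_h(\bar y-\mathfrak C_hy_h)$ in [5]. Thus Theorem 4.1 is [5, Theorem 4.2].

## 5 Concrete Error Estimates

It remains to insert one feasible function into Theorem 4.1.

**Lemma 5.1.** *For sufficiently small $h$, there is $y_h^*\in K_h$ with*

$$\|\bar y-y_h^*\|_h+\|\bar y-y_h^*\|_{L_\infty(D)}\lesssim\eta_h^2.$$

*Proof.* By Proposition 2.1 and (3.13), $\epsilon_h=\|\bar y-R_h\bar y\|_{L_\infty(D)}\lesssim\eta_h^2$. Fix $\phi\in C_c^\infty(\Omega)$ with $\phi=1$ on $D$, and set

$$y_h^*=R_h\bar y-2\epsilon_hR_h\phi.$$

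By Lemma 3.2, $\frac12\le R_h\phi\le\frac32$ on $D$ for small $h$. Therefore

$$\bar y-4\epsilon_h\le y_h^*\le\bar y\le\psi\quad\text{on } D.$$

On $\bar\Omega\setminus D$, the function $\psi-\bar y$ has a positive minimum, while $y_h^*\to\bar y$ uniformly by Lemma 3.2. Hence $y_h^*\in K_h$ for small $h$.

Finally, $\Delta_h(\bar y-R_h\bar y)=0$ and $\Delta_hR_h\phi=Q_h\Delta\phi$. So (3.7) gives

$$\|\bar y-y_h^*\|_h\le\|\bar y-R_h\bar y\|+2\epsilon_h\|R_h\phi\|_h\lesssim h^{2\tau}+\epsilon_h\lesssim\eta_h^2.\qquad\square$$

**Theorem 5.2.** *Let the data satisfy (1.1), let $k\ge1$, and let $\sigma$ be so large that (2.3) holds. Let the meshes be quasi-uniform ($\tau=\alpha$) or graded as in Section 2.2 ($\tau=1$). Then the solutions of (1.3) and (2.6) satisfy*

$$\|\bar u-\bar u_h\|+\|\bar y-\bar y_h\|+|\!|\!|\bar y-\bar y_h|\!|\!|_h+\|\bar y-\bar y_h\|_{L_\infty(\Omega)}\le C\big((1+|\ln h|)^{\frac12}h+h^\tau\big),$$

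*with $C$ independent of $h$.*

*Proof.* Theorem 4.1, (4.1) and Lemma 5.1 give

$$\|\bar y-\bar y_h\|+\|\Delta_h(\bar y-\bar y_h)\|\lesssim\eta_h. \tag{5.1}$$

By (2.5), $\bar u-\bar u_h=(\bar u-Q_h\bar u)-\Delta_h(\bar y-\bar y_h)$. Since $\|\bar u-Q_h\bar u\|\lesssim h|\bar u|_{H^1(\Omega)}$, the estimate for the control follows from (5.1) and Proposition 2.1.

For the other two norms, let $z\in\mathring E$ solve $\Delta z=\Delta_h(\bar y_h-\bar y)$. By (3.6),

$$\bar y-\bar y_h=(\bar y-R_h\bar y)-R_hz.$$

The first term is $O(\eta_h)$ in both norms by (3.7) and Lemma 3.2. For the second, (1.2) and Lemma 3.2 give $\|R_hz\|_{L_\infty(\Omega)}\lesssim\|\Delta z\|$. Then (2.3) and (2.4) give

$$|\!|\!|R_hz|\!|\!|_h^2\lesssim a_h(R_hz,z)=-(R_hz,\Delta z)\lesssim\|\Delta z\|^2.$$

Since $\|\Delta z\|\lesssim\eta_h$ by (5.1), the proof is complete. □

**Remark 5.3.** For $k\ge2$, the first three errors in Theorem 5.2 are $O(h^\tau)$, without the logarithm. In this case $|\!|\!|\zeta-\Pi_h\zeta|\!|\!|_T\lesssim h^2|\zeta|_{H^3(S_T)}$. By (3.14), we get $|\!|\!|G-\Pi_hG|\!|\!|_\rho\lesssim h^2\|\rho^{-2}\|\lesssim h$, so (3.15) and (3.16) hold with $h^\tau$ in place of $\eta_h$. Since $\Delta\bar y\in H^1(\Omega)$, we have $\bar y\in H^3_{\rm loc}(\Omega)$, and the sum in (3.16) is $O(h^2)$ for $\zeta=\bar y$. Thus $\epsilon_h\lesssim h^{2\tau}$, and (5.1) holds with $h^\tau$ on the right. The bounds for the control and the energy norm follow as before.

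## 6 Concluding Remarks

We have recovered Theorems 4.2, 5.2 and 5.5 of [5] under the original hypotheses. The only local analysis of the SIP method that is needed is contained in Lemmas 3.3 and 3.4. It involves a single weight and a single explicit test function. Lemma 3.4 is tailored to the control problem and is not meant to reproduce the general interior estimate of [8].

The argument is two-dimensional, since it depends on (3.9) and on the bound $\|G-R_hG\|\lesssim h^\tau$. We have not revisited the rate $h^{3/2-\epsilon}$ that is discussed in [5] under additional assumptions on the obstacle, the free boundary and the optimal state.

## A Proof of Proposition 2.1

Nothing in this appendix is new. The potential theoretic argument is in the spirit of [10, 16], and the regularity of the control is obtained from a bounded potential, as in [12].

**The multiplier.** Put $L(z)=(y_d-\bar y,z)-\beta(\Delta\bar y,\Delta z)$ for $z\in\mathring E$. Optimality in (1.3) means that $L(y-\bar y)\le0$ for all $y\in K$. Taking $y=\bar y-z$ shows that $L(z)\ge0$ if $z\ge0$. Taking $y=\bar y\pm tz$ with small $t$ shows that $L(z)=0$ if $z$ vanishes near $\mathscr A$. Hence $L$, as a distribution, is a nonnegative measure $\lambda$ supported in the compact set $\mathscr A$, and so $\lambda$ is finite.

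Let $\chi\in C_c^\infty(\Omega)$ equal $1$ near $\mathscr A$. For $z\in\mathring E$, we have $L(z)=L(\chi z)$, and the mollifications of $\chi z$ converge in $H^2(\Omega)$ and uniformly. This gives (2.1).

**Regularity of the state.** Let $B(x)=\frac1{8\pi}|x|^2(1-\ln|x|)$ and $W=B*\lambda$. Then $W$ is continuous, and

$$\Delta W=U,\qquad U(x)=-\frac1{2\pi}\int_{\mathscr A}\ln|x-s|\,d\lambda(s),\qquad-\Delta U=\lambda.$$

The function $U$ is lower semicontinuous and locally bounded below. By (2.1), $v=\beta\bar y-W$ satisfies $\Delta^2v=y_d-\bar y\in L_2(\Omega)$. Hence $v\in H^4_{\rm loc}(\Omega)\subset C^2(\Omega)$, and $F=\beta\psi-v\in C^2(\Omega)$.

The function $W-F=\beta(\bar y-\psi)$ attains its maximum at each $x\in\mathscr A$. This forces $U(x)\le\Delta F(x)$. Otherwise, by lower semicontinuity, $\Delta(W-F)$ would have a positive lower bound near $x$, and the mean value inequality would exclude a maximum there. Thus $U$ is bounded above on $\mathscr A$.

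If $\mathscr A=\emptyset$, then $U=0$. Otherwise, given $x\in\mathbb R^2$, let $x^*$ be a nearest point of $\mathscr A$. Then $|x^*-s|\le2|x-s|$ for all $s\in\mathscr A$, and so

$$U(x)\le U(x^*)+\frac{\ln2}{2\pi}\lambda(\mathscr A).$$

Consequently $U$ is locally bounded in $\mathbb R^2$.

Direct differentiation shows that $\nabla^2B-\frac12(\Delta B)I$ is bounded. Since $\lambda$ is finite, $\nabla^2W-\frac12UI$ is bounded too. Therefore $\bar y=(v+W)/\beta\in W^{2,\infty}_{\rm loc}(\Omega)$.

**Regularity of the control.** Let $\lambda_\varepsilon\in C_c^\infty(\Omega)$ and $U_\varepsilon$ be the mollifications of $\lambda$ and $U$, and let $p_\varepsilon\in\mathring E$ solve $-\Delta p_\varepsilon=\lambda_\varepsilon$. The function $p_\varepsilon-U_\varepsilon$ is harmonic, so the maximum principle gives $\|p_\varepsilon\|_{L_\infty(\Omega)}\le2\|U_\varepsilon\|_{L_\infty(\Omega)}\le C$. It follows that $|p_\varepsilon|_{H^1(\Omega)}^2=(p_\varepsilon,\lambda_\varepsilon)\le C$, and hence

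$$\Big|\int_{\mathscr A}z\,d\lambda\Big|=\lim_{\varepsilon\to0}|(\nabla p_\varepsilon,\nabla z)|\le C|z|_{H^1(\Omega)}\quad\text{for all } z\in\mathring E.$$

By (2.1), the functional $z\mapsto(\bar u,-\Delta z)$ on $\mathring E$ is therefore bounded in the $H^1_0(\Omega)$ norm. So there is $q\in H^1_0(\Omega)$ with $(\bar u,-\Delta z)=(\nabla q,\nabla z)=(q,-\Delta z)$ for all $z\in\mathring E$. Since $\Delta$ maps $\mathring E$ onto $L_2(\Omega)$, we conclude that $\bar u=q\in H^1_0(\Omega)$. □

## References

[1] D. N. Arnold, An interior penalty finite element method with discontinuous elements, *SIAM J. Numer. Anal.* **19** (1982), 742–760.

[2] D. N. Arnold, F. Brezzi, B. Cockburn and L. D. Marini, Unified analysis of discontinuous Galerkin methods for elliptic problems, *SIAM J. Numer. Anal.* **39** (2001/02), 1749–1779.

[3] S. C. Brenner, Discrete Sobolev and Poincaré inequalities for piecewise polynomial functions, *Electron. Trans. Numer. Anal.* **18** (2004), 42–48.

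[4] S. C. Brenner, J. Cui and L.-Y. Sung, Multigrid methods for the symmetric interior penalty method on graded meshes, *Numer. Linear Algebra Appl.* **16** (2009), 481–501.

[5] S. C. Brenner, J. Gedicke and L.-Y. Sung, A symmetric interior penalty method for an elliptic distributed optimal control problem with pointwise state constraints, *Comput. Methods Appl. Math.* **23** (2023), 565–589.

[6] S. C. Brenner and L. R. Scott, *The Mathematical Theory of Finite Element Methods*, 3rd ed., Springer, New York, 2008.

[7] S. C. Brenner and L.-Y. Sung, A new convergence analysis of finite element methods for elliptic distributed optimal control problems with pointwise state constraints, *SIAM J. Control Optim.* **55** (2017), 2289–2304.

[8] S. C. Brenner and L.-Y. Sung, An interior maximum norm error estimate for the symmetric interior penalty method on planar polygonal domains, *Comput. Methods Appl. Math.* **23** (2023), 49–63.

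[9] S. C. Brenner, L.-Y. Sung and J. Gedicke, $P_1$ finite element methods for an elliptic optimal control problem with pointwise state constraints, *IMA J. Numer. Anal.* **40** (2020), 1–28.

[10] L. A. Caffarelli and A. Friedman, The obstacle problem for the biharmonic operator, *Ann. Sc. Norm. Super. Pisa Cl. Sci. (4)* **6** (1979), 151–184.

[11] E. Casas, Control of an elliptic problem with pointwise state constraints, *SIAM J. Control Optim.* **24** (1986), 1309–1318.

[12] E. Casas, M. Mateos and B. Vexler, New regularity results and improved error estimates for optimal control problems with state constraints, *ESAIM Control Optim. Calc. Var.* **20** (2014), 803–822.

[13] Z. Chen and H. Chen, Pointwise error estimates of discontinuous Galerkin methods with penalty for second-order elliptic problems, *SIAM J. Numer. Anal.* **42** (2004), 1146–1166.

[14] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators with Application to Quantum Mechanics and Global Geometry*, Springer, Berlin, 1987.

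[15] K. Deckelnick and M. Hinze, Convergence of a finite element approximation to a state-constrained elliptic control problem, *SIAM J. Numer. Anal.* **45** (2007), 1937–1953.

[16] J. Frehse, On the regularity of the solution of the biharmonic variational inequality, *Manuscripta Math.* **9** (1973), 91–103.

[17] J. Frehse and R. Rannacher, Eine $L^1$-Fehlerabschätzung für diskrete Grundlösungen in der Methode der finiten Elemente, *Bonner Math. Schriften* **89** (1976), 92–114.

[18] P. Grisvard, *Elliptic Problems in Nonsmooth Domains*, Pitman, Boston, 1985.

[19] G. Kanschat and R. Rannacher, Local error analysis of the interior penalty discontinuous Galerkin method for second order elliptic problems, *J. Numer. Math.* **10** (2002), 249–274.

[20] S. Liu, Z. Tan and Y. Zhang, Discontinuous Galerkin methods for an elliptic optimal control problem with a general state equation and pointwise state constraints, preprint (2023), arXiv:2303.04973.

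[21] C. Meyer, Error estimates for the finite-element approximation of an elliptic control problem with pointwise state and control constraints, *Control Cybernet.* **37** (2008), 51–83.

[22] B. Rivière, *Discontinuous Galerkin Methods for Solving Elliptic and Parabolic Equations*, SIAM, Philadelphia, 2008.

[23] A. H. Schatz and L. B. Wahlbin, Interior maximum norm estimates for finite element methods, *Math. Comp.* **31** (1977), 414–442.
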